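\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{definition}{\it Definition}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\it Lemma}
\newtheorem{observation}{\it Observation}

\newcommand{\mE}{\mathbb{E}}
\newcommand{\mP}{\mathbb{P}}
\newcommand{\mQ}{\mathbb{Q}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\cR}{\mathcal{R}}

\begin{document}

\title{A Short Proof of the Rate-Distortion-Perception Theorem for Semantic Communication over Finite Alphabets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chai, Xiao, Shi and Saad stated a coding theorem for a semantic source that is observed indirectly, sent over a noisy channel, and reconstructed with side information under a distortion constraint and a total variation perception constraint. We give a short, self-contained proof for memoryless sources and channels with finite alphabets, additive distortion, unlimited common randomness and long blocks. Achievability follows from a shared random ordering and a union bound. A single change-of-measure lemma gives the converse for both the empirical and the strong perception constraint, at every perception level. The original definition of the strong region does not specify the law of the reconstructed block. We complete it by letting the common randomness choose the test channel once per block, and show by a binary example that two more literal readings make the theorem false. The proof also shows that the least distortion under the strong constraint is an affine function of the perception level.
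\end{abstract}

\begin{IEEEkeywords}
Semantic communication, rate-distortion-perception, side information, common randomness.
\end{IEEEkeywords}

\section{Introduction}

Classical rate-distortion theory asks the receiver to reproduce the symbols seen by the transmitter. In semantic communication the object of interest is hidden, the transmitter sees only a noisy trace of it, and the receiver has background knowledge of its own. The reconstruction should be close to the hidden source both symbol by symbol and in distribution.

Chai, Xiao, Shi and Saad \cite[Theorem 1]{chai} stated a characterization of the rate $R$, distortion $D$ and perception level $P$ that can be attained together in this setting. They treat an \emph{empirical} perception constraint, which compares empirical distributions, and a \emph{strong} one, which compares the laws of whole blocks. Their argument is an outline. It refers to the strong functional representation scheme of \cite{theis} and to the joint source-channel converse of \cite{merhav}, and it does not verify the perception constraints.

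In this paper, we prove the theorem for memoryless sources and channels with finite alphabets, additive distortion, unlimited common randomness and long blocks. The proof rests on two elementary facts.

The first is that, in a random ordering, a given item precedes $a$ other given items with probability $1/(a+1)$. The encoder and the decoder each take the first sequence of a suitable set in a shared ordering. The encoder's choice has exactly the desired law, which takes care of distortion and perception together. One union bound shows that the decoder makes the same choice, even across the noisy channel.

The second is that conditioning on an event seen by the decoder does not change the decoder's posterior. Whether the reconstruction looks typical is such an event. We can therefore run the Wyner-Ziv converse separately on this event and on its complement, which is all that the strong constraint requires.

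No coding theorem, covering lemma or functional representation lemma is used. Beyond elementary probability and the basic rules for information measures, we need only Carath\'eodory's theorem and the optimality condition for channel capacity.

The statement in \cite{chai} has to be completed before it can be proved, and Section~\ref{sec:main} lists our conventions. The substantial one concerns the strong region for $0<P<1$, where the test channel is allowed to be chosen at random once per block. Section~\ref{sec:binary} shows that the theorem is false if the region instead uses a single memoryless test channel, or a single block length.

\section{Related Work}

\subsection{Semantic Communications}
Semantic sources are modeled as indirectly observed sources in \cite{liu}, and side information is added in \cite{guo}. Coding with side information at the decoder goes back to Wyner and Ziv \cite{wz}, and its extension to noisy channels is studied in \cite{merhav}. The model of \cite{chai} combines these features with a perception constraint.

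\subsection{Rate-Distortion-Perception Tradeoff}
The tradeoff was formulated by Blau and Michaeli \cite{blau}, and coding theorems appear in \cite{theis,chen}. Hamdi and G\"und\"uz \cite{hamdi} use soft covering to settle the strong constraint with $P=0$ for a directly observed source, decoder side information and a noiseless link, on general alphabets. Source-channel separation under perception constraints is studied in \cite{tian}.

Less is known when the total variation between whole blocks may stay positive. Matsumoto \cite{matsumoto} gives information-spectrum formulas without side information. Niu \emph{et al.} \cite{niu} study both of our constraints with common side information, but their converse for the strong constraint assumes an i.i.d.\ reconstruction. We make no such assumption, and we have not found formula (\ref{eq:affine}) below in earlier work.

\subsection{Proof Techniques}
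For a noiseless link, our Lemma~\ref{lem:sim} is the known theorem on channel simulation with side information (see \cite{luo}). The shortest earlier route to it that we know, and the closest to ours, is the Poisson matching lemma of Li and Anantharam \cite[Lemma 1 and Theorem 3]{li}. We keep their idea that both terminals select a first element from shared randomness. We replace the Poisson process and the matching lemma by an unweighted ordering of a finite set, as in min-wise hashing \cite{broder}, for which the required estimate is immediate. Their bound is sharper and covers general alphabets. The reduction to uniform distributions comes from proofs of the reverse Shannon theorem \cite{bennett}. Random binning and threshold decoding are classical.

Our converse uses the change of measure, the auxiliary variable and the compactness step from the Wyner-Ziv strong converse of Tyagi and Watanabe \cite{tyagi}, who build on work of Gu and Effros and of Oohama. Their proof shows that a penalized rate function is superadditive, by means of the Csisz\'ar sum identity. Because our event is seen by the decoder, one Markov chain survives exactly, and we need neither the penalized function nor the identity.

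\section{Problem Formulation and Main Results}
\label{sec:main}

All source and channel alphabets are finite, and logarithms are binary. The triples $(S_i,X_i,Y_i)$ are i.i.d.\ with law $p_{SXY}$. Here $S$ is the semantic source, $X$ is the encoder's observation, and $Y$ is the decoder's side information. For $n$ source letters, a memoryless channel $W$ of capacity $C$ is used $m=\lfloor\kappa n\rfloor$ times, where $\kappa>0$. Throughout, $R\ge0$ and $0\le P\le1$.

\begin{definition}
An $(n,N)$ code consists of common randomness $U\in\mathbb{R}$, independent of the source and the channel noise, and maps $f,c,g$. The encoder forms
\[
J=f(X^n,U)\in\{1,\dots,N\}
\]
and sends $M^m=c(J,U)$. The decoder receives $\hat M^m$ and outputs $\hat S^n=g(\hat M^m,Y^n,U)\in\mathcal{S}^n$.
\end{definition}

Private randomness can be included in $U$. The distortion is $d(s^n,\hat s^n)=\frac1n\sum_i d(s_i,\hat s_i)$, with $d:\mathcal{S}^2\to\mathbb{R}$. We write $D_{TV}(p,p')=\max_A|p(A)-p'(A)|$, and $\hat p_{s^n}$ for the empirical distribution of $s^n$.

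\begin{definition}
\label{def:ach}
The triple $(R,D,P)$ is achievable if, for every $\epsilon>0$, there are codes of arbitrarily large length $n$ with $N\le2^{n(R+\epsilon)}$, $\mE\, d(S^n,\hat S^n)\le D+\epsilon$, and
\begin{align*}
D_{TV}(p_{S^n},p_{\hat S^n})&\le P+\epsilon &&\text{(strong), or}\\
\mE\, D_{TV}(\hat p_{S^n},\hat p_{\hat S^n})&\le P+\epsilon &&\text{(empirical).}
\end{align*}
\end{definition}

\begin{definition}
\label{def:region}
A \emph{test channel} is a law $p_{SXY}\,p_{Z|X}\,p_{\hat S|ZY}$ with $Z$ finite-valued. It is \emph{$R$-feasible} if
\begin{equation}
\label{eq:feas}
I(X;Z|Y)\le R,\qquad I(S,X;Z|Y)\le\kappa C.
\end{equation}
The region $\cR^{(e)}$ consists of the triples for which some $R$-feasible test channel has $\mE\, d(S,\hat S)\le D$ and $D_{TV}(p_S,p_{\hat S})\le P$.

For $\cR^{(s)}$, one of finitely many $R$-feasible test channels is drawn at random, independently of the source, and is then applied memorylessly to all letters. The region consists of the triples for which this can be done so that, for every $n$,
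\begin{equation}
\label{eq:block}
\mE\, d(S^n,\hat S^n)\le D,\qquad D_{TV}(p_{S^n},p_{\hat S^n})\le P.
\end{equation}
\end{definition}

These definitions follow \cite{chai}, with the following conventions.

\noindent{\bf Observations:} The encoder's side information $Y'$ of \cite{chai} is part of $X$, and the decoder's $Y''$ is $Y$. As the single-letter law in their region presupposes, there is one observation per source letter, so their $k$ equals $n$. An observation may be a vector or an erasure.

\noindent{\bf Channel:} Their term $I(M;\hat M)$ is the capacity, as in their proof. Its coefficient is the number of channel uses per observation. This is printed there as $k/m$ and should be $m/k$.

\noindent{\bf Blocks:} In \cite{chai}, neither $n$ nor the law of $\hat S^n$ in (\ref{eq:block}) is specified, and codes are not explicitly required to be long. Definitions~\ref{def:ach} and~\ref{def:region} settle these points.

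Let $D_1(R)$ be the least distortion of an $R$-feasible test channel. Let $D_0(R)$ be the least distortion among those with $p_{\hat S}=p_S$. Such test channels exist, since $\hat S$ may be an independent copy of $S$, and Lemma~\ref{lem:limit} shows that both minima are attained.

\begin{theorem}
\label{th:main}
In the finite-alphabet memoryless model above, the triples achievable under the empirical constraint form the closure of $\cR^{(e)}$, and those achievable under the strong constraint form the closure of $\cR^{(s)}$. The latter set is given by
\begin{equation}
\label{eq:affine}
D\ge(1-P)\,D_0(R)+P\,D_1(R).
\end{equation}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:main}.
\end{IEEEproof}

\begin{observation}
Since $Z-X-(S,Y)$ is a Markov chain,
\[
I(S,X;Z|Y)=I(X;Z|Y)=H(Z|Y)-H(Z|X).
\]
Hence (\ref{eq:feas}) says that $I(X;Z|Y)\le\rho$, where
\[
\rho:=\min\{R,\kappa C\}.
\]
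\end{observation}

\begin{observation}
By (\ref{eq:affine}), a strong perception budget is best spent on one shared coin toss. With probability $P$ the system ignores perception for the whole block. Otherwise it reproduces the source law.
\end{observation}

\begin{observation}
\label{obs:short}
Under the empirical constraint, and under the strong constraint with $P=0$, the block conventions play no role. A single test channel suffices, and admitting codes of every length does not enlarge the achievable set.
\end{observation}

\section{The Strong Constraint for a Binary Semantic Source}
\label{sec:binary}

In this section, we show why $\cR^{(s)}$ is defined as above. Let $S=X\sim Ber(1/4)$, let $Y$ be constant, and let $d$ be the Hamming distortion. The channel is binary and noiseless, with $\kappa=1$.

\begin{theorem}
\label{th:binary}
For this source, under the strong constraint:

(a) The least achievable distortion at $R=0$ is $(3-P)/8$. If $\cR^{(s)}$ is restricted to a single test channel, its closure omits the achievable triple $(0,5/16,1/2)$.

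(b) Fix $\ell\ge1$. If (\ref{eq:block}) is imposed only for $n=\ell$, the region contains a triple that is not achievable, even when codes of every length are admitted.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:binary}.
\end{IEEEproof}

Thus necessity fails under the first reading, and sufficiency fails under the second. By (b), sufficiency also fails if (\ref{eq:block}) is required only for some $n$.

\section{Conclusions}
For finite memoryless models with additive distortion and unlimited common randomness, we have proved the coding theorem of \cite{chai}, with its strong region completed as in Definition~\ref{def:region}. A shared random ordering gives achievability, and conditioning on an event seen by the decoder gives the converse. The strong region is a linear interpolation between perfect perception and unconstrained perception.

\appendices

\section{Proof of Theorem \ref{th:main}}
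\label{app:main}

Fix a capacity-achieving input law for $W$, with output law $q$. The optimality condition \cite[Theorem 4.5.1]{gallager} gives
\begin{equation}
\label{eq:cap}
D_{KL}\big(W(\cdot|a)\,\|\,q\big)\le C\quad\text{for every input }a.
\end{equation}
We write $W^m$ and $q^m$ for the $m$-fold products.

\subsection{Sufficiency}

\begin{lemma}
\label{lem:sim}
Fix a test channel and put $I=I(X;Z|Y)$. If $I<\rho$ or $I=0$, then for all large $n$ there are codes with $N\le2^{nR}$ such that
$D_{TV}(p_{S^n\hat S^n},p_{S\hat S}^{\otimes n})\to0$.
\end{lemma}

\begin{IEEEproof}
If $I=0$, then $Z-Y-(S,X)$ is a Markov chain, and the decoder generates $Z_i$ and $\hat S_i$ from $Y_i$ by itself. Otherwise choose $\delta>0$ with $I+4\delta<\rho$, and let $N=\lceil2^{n(I+4\delta)}\rceil$. The terminals share three independent objects:
\begin{itemize}
\item a uniformly random ordering of $\mathcal{Z}^n$;
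\item independent uniform labels $h(\bz)\in\{1,\dots,N\}$ for $\bz\in\mathcal{Z}^n$;
\item independent words $c(1),\dots,c(N)$, each with $m$ i.i.d.\ letters from the capacity-achieving input law.
\end{itemize}

\emph{Encoder.} Partition $\mathcal{Z}^n$ into the level sets of $p(\bz|X^n)=\prod_ip_{Z|X}(z_i|X_i)$. Using private randomness, choose a level set $A$ with probability $p(A|X^n)$. Let $\bZ$ be the first element of $A$. Put $J=h(\bZ)$ and send $c(J)$.

Given the source sequences and $A$, the element $\bZ$ is uniform on $A$. So, given the source sequences, it has law $p(\cdot|X^n)$. Thus $(S^n,X^n,Y^n,\bZ)$ is exactly i.i.d.\ with law $p_{SXYZ}$.

\emph{Decoder.} Let
\[
B=\Big\{\bz:\prod_ip_{Z|Y}(z_i|Y_i)\ge2^{-n(H(Z|Y)+\delta)}\Big\},
\]
so that $|B|\le2^{n(H(Z|Y)+\delta)}$. Call $\bz$ \emph{plausible} if
\[
W^m\big(\hat M^m\,|\,c(h(\bz))\big)\ge N\,q^m(\hat M^m).
\]
Let $\hat\bZ$ be the first plausible element of $B$, or a fixed sequence if there is none. Generate $\hat S^n$ from $(\hat\bZ,Y^n)$ letter by letter using $p_{\hat S|ZY}$. The total variation in the lemma is then at most $\mP(\hat\bZ\ne\bZ)$.

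\emph{Error probability.} With probability tending to one,
\begin{equation}
\label{eq:good}
\bZ\in B,\quad \bZ\text{ is plausible},\quad |A|\ge2^{n(H(Z|X)-2\delta)}.
\end{equation}
The first two claims follow from the law of large numbers, since $c(J)$ has i.i.d.\ letters and $I+4\delta<\kappa C$. For the third, there are at most $(n+1)^{|\mathcal{X}||\mathcal{Z}|}$ level sets, so $p(A|X^n)\ge2^{-n\delta}$ with probability tending to one. Now apply the law of large numbers to the denominator of $|A|=p(A|X^n)/p(\bZ|X^n)$.

When (\ref{eq:good}) holds, an error requires a plausible $\bz\in B$ that precedes $\bZ$. Condition on $(X^n,Y^n,A)$ and fix $\bz\in B$. To precede $\bZ$, it must lie outside $A$ and come first in $A\cup\{\bz\}$. This has probability at most $1/(|A|+1)$.

Condition also on such an ordering. Then $h(\bz)=J$ with probability $1/N$. If $h(\bz)\ne J$, the word $c(h(\bz))$ is independent of $\hat M^m$, so its likelihood has conditional mean $q^m(\hat M^m)$. By Markov's inequality, $\bz$ is then plausible with probability at most $1/N$. Summing over $B$, for $A$ as in (\ref{eq:good}), a plausible predecessor exists with probability at most
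\[
\frac{2|B|}{N|A|}\le\frac{2\cdot2^{n(I+3\delta)}}{N}\le2^{1-n\delta},
\]
which tends to zero.
\end{IEEEproof}

A test channel with $I=\rho>0$ can be modified so that the lemma applies. Erase $Z$ independently with probability $\theta>0$, and on an erasure output a fresh sample from $p_{\hat S}$. This multiplies $I$ by $1-\theta$, preserves $p_{\hat S}$, and changes the distortion by $O(\theta)$.

For a triple in $\cR^{(e)}$, apply the lemma to its test channel, modified if necessary. Under the i.i.d.\ law,
\[
\mE\,D_{TV}(\hat p_{S^n},\hat p_{\hat S^n})\to D_{TV}(p_S,p_{\hat S}).
\]
This quantity and the distortion are expectations of uniformly bounded functions of $(S^n,\hat S^n)$, so the codes have the same limits.

For a triple in $\cR^{(s)}$, let $U$ draw the test channel and run the corresponding code. Then (\ref{eq:block}) holds up to $O(\theta)+o(1)$. Finally, the achievable sets are closed because of the slack $\epsilon$ in Definition~\ref{def:ach}. This proves sufficiency.

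\subsection{Necessity}

Fix an $(n,N)$ code. There are only finitely many deterministic codes of this size. Replacing $U$ by the one it selects, we may assume that $U$ is finite-valued. Let $T$ be uniform on $\{1,\dots,n\}$ and independent of everything else, and put
\[
V=(U,\hat M^m),\quad Z_i=(V,X^{i-1},Y_{i+1}^n),\quad Z=(T,Z_T).
\]
An expression such as $\mP(X_i|V)$ denotes a conditional mass function evaluated at the random arguments shown.

\begin{lemma}
\label{lem:conv}
Let $G$ be an event determined by $\hat S^n$, with probability $\gamma>0$, and let $\mQ=\mP(\cdot|G)$. Let $Q$ be the law under $\mQ$ of $(S,X,Y,Z,\hat S):=(S_T,X_T,Y_T,Z,\hat S_T)$. Then $\hat S-(Z,Y)-(S,X)$ is a Markov chain under $Q$, and
\begin{equation}
\label{eq:markov}
D_{KL}(Q_{SXY}\|p_{SXY})+I_Q(Z;S,Y|X)\le\tfrac1n\log\tfrac1\gamma,
\end{equation}
\begin{multline}
\label{eq:rate}
nI_Q(X;Z|Y)\le\log\tfrac1\gamma\\
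+\min\Big\{\log N,\ mC+\sigma\sqrt{m(1-\gamma)/\gamma}\Big\},
\end{multline}
where $\sigma$ depends only on $W$.
\end{lemma}

\begin{IEEEproof}
The variable $V$ is generated from $X^n$ and independent noise. Hence, under $\mP$ and given $(X^n,V)$, the pairs $(S_i,Y_i)$ are independent with laws $p_{SY|X}(\cdot|X_i)$. Call this property $(*)$.

\emph{The Markov chain.} Let $F_i=(V,X^{i-1},Y^n)$, which consists of $(Z_i,Y_i)$ and $Y^{i-1}$. By $(*)$, the law of $Y^{i-1}$ given $(Z_i,Y_i,S_i,X_i)$ depends only on $X^{i-1}$. So $\mP(S_i,X_i|F_i)$ depends on $F_i$ only through $(Z_i,Y_i)$. Since $F_i$ determines $G$, conditioning on $G$ leaves this posterior unchanged. Therefore, on $G$,
\begin{equation}
\label{eq:post}
\mP(S_i,X_i|F_i)=\mQ(S_i,X_i|F_i)=\mQ(S_i,X_i|Z_i,Y_i).
\end{equation}
As $F_i$ determines $\hat S_i$, the Markov chain follows.

\emph{Proof of (\ref{eq:markov}).} Expand $D_{KL}(\mQ\|\mP)=\log\frac1\gamma$ by the chain rule in the order
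\[
X_1,\dots,X_n,\ V,\ (S_n,Y_n),\dots,(S_1,Y_1).
\]
The reference law for $X_i$ is $p_X$. By $(*)$, the one for $(S_i,Y_i)$ is $p_{SY|X}(\cdot|X_i)$. Drop the term for $V$. By convexity, the sum can only decrease if we remove the conditioning from the terms for $X_i$ and average their laws, and condition the term for $(S_i,Y_i)$ only on $(X_i,Z_i)$. This gives
\[
\tfrac1n\log\tfrac1\gamma\ge D_{KL}(Q_X\|p_X)+\mE_Q\log\frac{Q(S,Y|X,Z)}{p(S,Y|X)}.
\]
The right side equals the left side of (\ref{eq:markov}).

\emph{Proof of (\ref{eq:rate}).} By nonnegativity of divergence, and then by (\ref{eq:post}) and $\prod_i\mP(X_i|F_i)=\mP(X^n|V,Y^n)$,
\[
nI_Q(X;Z|Y)\le n\,\mE_Q\log\frac{Q(X|Z,Y)}{p(X|Y)}=\mE_{\mQ}\log L,
\]
where
\[
L=\frac{\mP(X^n|V,Y^n)}{\mP(X^n|Y^n)}=\frac{W^m(\hat M^m|M^m)}{\mP(\hat M^m|U,Y^n)}.
\]
The last equality is Bayes' rule, since $U$ is independent of the source. We bound $\mE_{\mQ}\log L$ in two ways, using Jensen's inequality in the form
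\begin{equation}
\label{eq:jensen}
\mE_{\mQ}\log\Lambda\le\log\mE_{\mP}\Lambda+\log\tfrac1\gamma\qquad(\Lambda>0).
\end{equation}

First, $\mP(\hat M^m|U,Y^n)\ge\mP(J|U,Y^n)\,W^m(\hat M^m|M^m)$. So $\mE_{\mP}L\le\mE_{\mP}[1/\mP(J|U,Y^n)]\le N$, and (\ref{eq:jensen}) gives the first bound.

Second, write
\[
\log L=\sum_{t=1}^m\log\frac{W(\hat M_t|M_t)}{q(\hat M_t)}+\log\frac{q^m(\hat M^m)}{\mP(\hat M^m|U,Y^n)}.
\]
The last ratio has $\mP$-mean at most $1$, so by (\ref{eq:jensen}) it contributes at most $\log\frac1\gamma$. Under $\mP$ and given $M^m$, the terms of the sum are independent and bounded, with means at most $C$ by (\ref{eq:cap}). The sum is therefore at most $mC+\xi$, where $\mE_{\mP}\xi=0$ and $\mE_{\mP}\xi^2\le\sigma^2m$. By the Cauchy-Schwarz inequality,
\[
\mE_{\mQ}\xi=\mathrm{Cov}_{\mP}(\xi,1_G)/\gamma\le\sigma\sqrt{m(1-\gamma)/\gamma},
\]
which gives the second bound.
\end{IEEEproof}

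\noindent{\bf Empirical constraint:} Take a code as in Definition~\ref{def:ach}, and let $G$ be the sure event. Every error term in Lemma~\ref{lem:conv} vanishes, so $Q$ is an $(R+\epsilon)$-feasible test channel. Its distortion is that of the code. Also $p_S=\mE\,\hat p_{S^n}$ and $Q_{\hat S}=\mE\,\hat p_{\hat S^n}$, so convexity gives $D_{TV}(p_S,Q_{\hat S})\le P+\epsilon$. Hence $(R+\epsilon,D+\epsilon,\min\{P+\epsilon,1\})\in\cR^{(e)}$ for every $\epsilon>0$, as required.

For the strong constraint we need to pass to a limit.

\begin{lemma}
\label{lem:limit}
Consider a sequence of laws $Q$, each with $Z$ finite-valued and $\hat S-(Z,Y)-(S,X)$. Suppose that the left side of (\ref{eq:markov}) tends to $0$ and that $\limsup I_Q(X;Z|Y)\le\rho$. Then, along a subsequence, $Q_{S\hat S}$ converges to the $(S,\hat S)$-marginal of an $R$-feasible test channel.
\end{lemma}

\begin{IEEEproof}
The law $Q_{SXY\hat S}$ and the entropies $H_Q(X|Y,Z)$ and $H_Q(S,Y|X,Z)$ are averages over the values of $Z$. By Carath\'eodory's theorem, we can preserve them while reweighting $Z$ onto at most $|\mathcal{S}|^2|\mathcal{X}||\mathcal{Y}|+2$ values, keeping the conditional laws given $Z$. This preserves all the hypotheses. The laws now lie in one compact simplex, on which conditional mutual information is continuous. Any limit point has marginal $p_{SXY}$, satisfies both Markov chains of a test channel, and has $I(X;Z|Y)\le\rho$.
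\end{IEEEproof}

\noindent{\bf Strong constraint:} Take codes as in Definition~\ref{def:ach} with $n\to\infty$ and $\epsilon\to0$, and let
\[
G_n=\{D_{TV}(\hat p_{\hat S^n},p_S)\le n^{-1/4}\}.
\]
By Chebyshev's inequality, $S^n$ passes the same test with probability tending to one. The strong constraint therefore gives $\mP(G_n)\ge1-P-o(1)$. Pass to a subsequence on which $\mP(G_n)\to\gamma\ge1-P$.

If $\gamma>0$, apply Lemmas~\ref{lem:conv} and~\ref{lem:limit} to $G_n$. Here $Q_{\hat S}=\mE[\hat p_{\hat S^n}|G_n]\to p_S$. So, along a further subsequence, the expected distortion given $G_n$ tends to a limit that is at least $D_0(R)$. If $\gamma<1$, the same lemmas applied to the complement of $G_n$ give a limit that is at least $D_1(R)$. An event of vanishing probability contributes nothing, because $d$ is bounded. Since $D_0(R)\ge D_1(R)$,
\begin{align*}
D&\ge\gamma D_0(R)+(1-\gamma)D_1(R)\\
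&\ge(1-P)D_0(R)+PD_1(R).
\end{align*}
Thus achievability implies (\ref{eq:affine}).

Now suppose that (\ref{eq:affine}) holds. Draw a minimizer for $D_0(R)$ with probability $1-P$, and a minimizer for $D_1(R)$ otherwise. In the first case $\hat S^n$ has law $p_{S^n}$, so (\ref{eq:block}) holds for every $n$. Hence $(R,D,P)\in\cR^{(s)}$. Together with sufficiency, this proves Theorem~\ref{th:main}.

For Observation~\ref{obs:short}, note that Lemma~\ref{lem:conv} with the sure event applies to codes of every length. The empirical converse used nothing else. Under the strong constraint with $P=0$, it gives $(R+\epsilon)$-feasible test channels with distortion at most $D+\epsilon$ and $D_{TV}(p_S,Q_{\hat S})\le\epsilon$. Lemma~\ref{lem:limit} then gives $D\ge D_0(R)$.

\section{Proof of Theorem \ref{th:binary}}
\label{app:binary}

(a) At rate zero, $\hat S$ is independent of $S$. If $\hat S\sim Ber(r)$, the distortion is $1/4+r/2$. Hence $D_0(0)=3/8$ and $D_1(0)=1/4$, and (\ref{eq:affine}) gives the formula.

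If a single test channel satisfies (\ref{eq:block}) for all $n$ with some $P<1$, then $p_{\hat S}=p_S$ by the law of large numbers. By Lemma~\ref{lem:limit}, the distortions of such test channels tend to $3/8$ as their rates tend to zero. Since $3/8>5/16$, the claim follows.

(b) Choose an irrational $D\in(0,1/4)$, and let $R=H_b(1/4)-H_b(D)$, where $H_b$ is the binary entropy. Put $r=(1/4-D)/(1-2D)\in(0,1/4)$. Let $Z=\hat S\sim Ber(r)$, and let $S$ be $\hat S$ plus independent $Ber(D)$ noise modulo $2$. This test channel is $R$-feasible and has distortion $D$. It satisfies (\ref{eq:block}) at $n=\ell$ with
\[
P=D_{TV}\big(Ber(1/4)^{\otimes\ell},Ber(r)^{\otimes\ell}\big)<1.
\]

Every $R$-feasible test channel with distortion at most $D$ has $I(S;\hat S)\le R$, and so
\[
H_b(D)\le H(S|\hat S)\le H(S\oplus\hat S)\le H_b(D).
\]
Equality forces $S\oplus\hat S$ to be $Ber(D)$ and independent of $\hat S$, which gives $\hat S\sim Ber(r)$. Hence $D_1(R)=D<D_0(R)$, and (\ref{eq:affine}) fails. By Theorem~\ref{th:main}, there are $\epsilon_0>0$ and $n_0$ such that no code of length $n>n_0$ meets the requirements of Definition~\ref{def:ach} with $\epsilon\le\epsilon_0$.

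For $n\le n_0$ and small $\epsilon$, an integer $N\le2^{n(R+\epsilon)}$ satisfies $N\le2^{nR}$. There are finitely many deterministic codes with these parameters. Each has distortion at least $D_1(R)=D$, by Lemma~\ref{lem:conv} with the sure event. That distortion is rational, so it exceeds $D$. All mixtures of these codes therefore have distortion greater than $D+\epsilon$ once $\epsilon$ is small. This proves (b).

\end{document}
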